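# A Dichotomy for Distributionally Robust Sequential Decision Making with Static Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributionally robust Markov decision processes (MDPs) can be solved by dynamic programming because their standard formulation redraws the uncertain parameters at every visit to a state. An estimation error, however, is made once and then persists. We determine exactly which state-wise ambiguity sets remain tractable when the parameters are drawn only once. Call an ambiguity set *collapsible* if, for each of its distributions and each positive affine function $f$, it contains the point mass at $\mathbb E[\xi/f(\xi)]/\mathbb E[1/f(\xi)]$. For collapsible sets, the usual robust Bellman equation is exact and yields an optimal strategy. For every other ambiguity set, it is NP-hard to decide whether the normalized optimal value is close to zero or close to one. A second dichotomy holds for stationary strategies: each ambiguity set has a critical discount factor, up to which dynamic programming is exact and beyond which approximation is NP-hard. Apart from degenerate cases, mean-constrained, $\phi$-divergence and type-1 Wasserstein sets are hard. We also characterize the moment constraints that are tractable at every level.

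## 1. Introduction

The parameters of an MDP are usually estimated, and errors in them can seriously distort the value of a strategy [11]. Robust MDPs guard against the worst parameters in an uncertainty set. They are solved by dynamic programming when that set is a product of convex sets over the states [7, 12, 20].

Distributionally robust MDPs treat the parameters of each state as random, with a distribution known only to lie in an ambiguity set. Xu and Mannor [21] introduced the model for nested confidence sets. It was extended to generalized moments in [23] and to Wasserstein balls in [22]. Chen, Yu and Haskell [3] looked for a class of ambiguity sets that is both expressive and tractable. Their format covers moments, statistical distances, mixtures and hybrids of these, and a sequence of one-stage convex programs gives an optimal strategy for all of them.

These results use the convention that each visit to a state receives a fresh, independent realization of its parameters. This is so even in the stationary model of [3], where only the distribution stays fixed. The expected reward then depends on the distribution through its mean alone. When the uncertainty describes ignorance about one fixed system, the parameters should instead be drawn once. We call this the *static* model. In it, the whole distribution matters, and the decision maker can learn.

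Hardness is known for particular static models. Most of these couple the uncertainty across states [10, 17, 18], while the Canadian traveler problem has independently blocked edges [6]. Dynamic programming can be recovered on the space of priors [9], but this gives no polynomial-time method. The closest work is by Benyamine et al. [2]. They show that the essential infimum and supremum are the only nonconstant monotone law-invariant risk measures whose Bellman equations always hold for static parameters. Their theory concerns a single distribution and leaves ambiguity sets open [2, Remark 3.5]. Also, the failure of a Bellman equation does not exclude other efficient algorithms.

We classify all state-wise ambiguity sets in the static model, in the spirit of Schaefer's dichotomy for satisfiability [16]. Our contributions are the following.

1. **History-dependent strategies.** If the ambiguity set is collapsible, the strategy of [3] remains optimal. Otherwise, for every $\eta\in(0,1/2)$, it is NP-hard to distinguish value at least $1-\eta$ from value at most $\eta$, even with rewards in $\{0,1\}$ (Theorem 4.1). There is no intermediate case.

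2. **Stationary strategies.** Every ambiguity set has a critical discount factor $\gamma^*$. Dynamic programming is exact for $\gamma\le\gamma^*$. For each rational $\gamma>\gamma^*$, approximation to within some constant is NP-hard (Theorem 5.1). For a probability estimated with small root mean squared error $\theta$, we find $\gamma^*=1/(1+2\theta)$.

3. **Explicit criteria.** We apply the classification to the families in [3]. A constraint $\mathbb E[g(p)]\le\nu$ on a probability vector is collapsible at every level exactly when each function $p_i\,g(p)$ is convex. For every ambiguity set, we also identify the smallest uncertainty set whose robust value is always a valid guarantee (Theorems 3.2 and 3.3).

Two tools come from elsewhere. Lemma 3.1 is Kalikow's auxiliary chain for random walks in random environments [8], in the discounted form used by Sabot [15]. The reductions start from standard gap problems [1, 5, 13], and Section 4 uses the usual list-decoding argument for label cover.

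Section 2 sets up the model and treats the examples. Section 3 determines when dynamic programming is exact. Sections 4 and 5 prove the two dichotomies, and Section 6 concludes.

**Notations.** We write $\mathcal P_0(\mathcal D)$ for the Borel probability distributions on $\mathcal D$, with the weak topology, and $\delta_z$ for the point mass at $z$. The relative interior of $\mathcal D$ is $\operatorname{ri}\mathcal D$, and $[N]=\{1,\dots,N\}$.

## 2. Preliminaries

### 2.1. Classical and Robust Markov Decision Processes

An MDP has a finite state space $\mathcal S$, finite action sets $\mathcal A_s$, an initial state $s_1$ and a discount factor $\gamma\in(0,1)$. Each state $s$ has a parameter $\xi_s$ in a polytope $\Xi_s$. The transition probabilities $p(s'|s,a;\xi_s)$ and the rewards $r(s,a;\xi_s)$ are affine in $\xi_s$. For all $\xi_s\in\Xi_s$, the former form probability vectors and the latter lie in $[-1,1]$. A state is *known* if these functions are constant.

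The formulation of [3] corresponds to $\xi_s=(p_s,r_s)$. In its newsvendor example, $\xi_s$ is the demand distribution. Whenever $\Xi_s$ is a probability simplex, affine dependence means that a disturbance is drawn from $\xi_s$ and the system then follows a known rule.

Let $\Pi^{\rm HR}$ be the randomized strategies that depend on the history of states and actions, and let $\Pi^{\rm SR}$ be the stationary randomized strategies. For fixed $\xi=(\xi_s)_{s\in\mathcal S}$, the normalized value is
$$u(\pi,\xi)=(1-\gamma)\,\mathbb E\Big[\sum_{t\ge1}\gamma^{t-1}r(s_t,a_t;\xi_{s_t})\Big].$$
For a randomized action $\pi_s$, a vector $v\in\mathbb R^{\mathcal S}$ and $z\in\Xi_s$, put
$$T_s(\pi_s,z,v)=\sum_{a}\pi_s(a)\Big[(1-\gamma)r(s,a;z)+\gamma\sum_{s'}p(s'|s,a;z)v(s')\Big].$$

**Fact 2.1** ([20, 21]). *Let $\mathcal U=\prod_s\mathcal U_s$, with each $\mathcal U_s\subseteq\Xi_s$ nonempty, convex and compact.*

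1. *For $\pi\in\Pi^{\rm SR}$, the equations $v(s)=\min_{z\in\mathcal U_s}T_s(\pi_s,z,v)$ have a unique solution, and $v(s_1)=\min_{z\in\mathcal U}u(\pi,z)$.*
2. *The equations $v(s)=\max_{\pi_s}\min_{z\in\mathcal U_s}T_s(\pi_s,z,v)$ have a unique solution. Write $R(\mathcal U)=v(s_1)$. If $\pi^*\in\Pi^{\rm SR}$ attains the maxima, there is $z^*\in\mathcal U$ such that*
$$u(\pi,z^*)\le R(\mathcal U)\le u(\pi^*,z)\qquad\forall\pi\in\Pi^{\rm HR},\ z\in\mathcal U.$$

### 2.2. Distributionally Robust Markov Decision Processes

Each state has a nonempty ambiguity set $\mathcal F_s\subseteq\mathcal P_0(\Xi_s)$. Nature selects $\mathbb P=\bigotimes_s\mathbb P_s$ with $\mathbb P_s\in\mathcal F_s$. The parameter $\xi\sim\mathbb P$ is drawn once and is not revealed. Define
$$w(\pi,\mathbb P)=\mathbb E_{\mathbb P}[u(\pi,\xi)],\qquad W^{\rm K}=\sup_{\pi\in\Pi^{\rm K}}\inf_{\mathbb P}w(\pi,\mathbb P)\quad({\rm K}={\rm HR},{\rm SR}).$$
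The function $w$ is continuous and affine in each $\mathbb P_s$. Without loss of generality, we therefore take all ambiguity sets to be convex and weakly closed, hence compact.

The set of means $\mathcal Z(\mathcal F)=\{\mathbb E_{\mathbb P}[\xi]:\mathbb P\in\mathcal F\}$ is convex and compact. When parameters are redrawn at each visit, the optimal value is $R(\mathcal Z)$, where $\mathcal Z=\prod_s\mathcal Z(\mathcal F_s)$ [3, Sections 3–4]. As in [3], we call a corresponding strategy $\pi^*$ from Fact 2.1 an *$\mathcal S$-robust strategy*.

For the classification, fix a polytope $\Xi\subset\mathbb R^d$ and an ambiguity set $\mathcal F\subseteq\mathcal P_0(\Xi)$. An *$\mathcal F$-instance* is an MDP in which each state is known or has $(\Xi_s,\mathcal F_s)=(\Xi,\mathcal F)$. In complexity statements, $(\Xi,\mathcal F)$ is fixed and the instance has rational data.

**Assumption 2.2.** A rational linear function can be minimized over $\mathcal Z(\mathcal F)$ to accuracy $\varepsilon$ in time polynomial in its encoding length and $\log(1/\varepsilon)$.

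Under this assumption, the one-stage problems are efficiently solvable convex programs. Robust value iteration then solves the robust MDP over $\mathcal Z$ to accuracy $\varepsilon$ in time polynomial in the instance size, $1/(1-\gamma)$ and $\log(1/\varepsilon)$. We use the assumption only for this running time.

### 2.3. Stable and Collapsible Ambiguity Sets

For an affine function $f>0$ on $\Xi$, define the *tilted mean*
$$b_f(\mathbb P)=\frac{\mathbb E_{\mathbb P}[\xi/f(\xi)]}{\mathbb E_{\mathbb P}[1/f(\xi)]}\in\Xi .$$
It is unchanged when $f$ is scaled. For every affine function $\ell$,
$$\mathbb E_{\mathbb P}[\ell/f]=\mathbb E_{\mathbb P}[1/f]\;\ell(b_f(\mathbb P)).\tag{2.1}$$
Let $\mathcal L_\gamma$ be the set of affine functions with $1-\gamma\le f\le1$ on $\Xi$. Put
$$\mathcal C(\mathcal F)=\{z:\delta_z\in\mathcal F\},\qquad \mathcal K_\gamma(\mathcal F)=\overline{\operatorname{conv}}\,\{b_f(\mathbb P):\mathbb P\in\mathcal F,\ f\in\mathcal L_\gamma\}.$$
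We omit $\mathcal F$ when it is clear. The set $\mathcal C$ is closed, $\mathcal K_\gamma$ increases with $\gamma$, and
$$\mathcal C\subseteq\mathcal Z=\mathcal K_0\subseteq\mathcal K_\gamma .$$

**Definition 2.3.** The set $\mathcal F$ is *$\gamma$-stable* if $\mathcal K_\gamma=\mathcal Z$, and *$\gamma$-collapsible* if $\mathcal K_\gamma=\mathcal C$. It is *collapsible* if it is $\gamma$-collapsible for all $\gamma<1$. Its *critical discount factor* is
$$\gamma^*=\sup\{\gamma\in[0,1):\mathcal K_\gamma=\mathcal Z\}.$$

Equivalently, $\mathcal F$ is collapsible if it contains the point mass at every tilted mean of every member. Indeed, the case $f=1$ then shows that $\mathcal C=\mathcal Z$, so $\mathcal C$ is convex. Every $f\in\mathcal L_\gamma$ is the limit of $1-t(1-f)\in\mathcal L_{t\gamma}$ as $t\uparrow1$. Hence $\mathcal F$ is $\gamma$-stable exactly when $\gamma\le\gamma^*$.

**Lemma 2.4.** *Suppose that $\mathcal F$ is $\gamma$-stable for some $\gamma>0$.*

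1. *If $\ell$ is affine, $\ell\ge0$ on $\mathcal Z$, and $\mathbb P\in\mathcal F$ has $\mathbb E_{\mathbb P}[\ell]=0$, then $\ell=0$ holds $\mathbb P$-almost surely.*
2. *We have $\mathcal Z=\overline{\operatorname{conv}}\,\mathcal C$. In particular, $\mathcal F$ contains a point mass, and it is $\gamma$-collapsible if $\mathcal C$ is convex.*

*Proof.* Let $k$ be affine with $\mathbb E_{\mathbb P}[k]=0$. Put $c=1-\gamma/2$, and choose $t>0$ so small that $f=c+tk\in\mathcal L_\gamma$. Since $k/f=k/c-tk^2/(cf)$,
$$\mathbb E_{\mathbb P}[k/f]=-(t/c)\,\mathbb E_{\mathbb P}[k^2/f].\tag{2.2}$$
For $k=\ell$, the left side is nonnegative by stability and (2.1). This proves part 1.

Now let $z$ be an exposed point of $\mathcal Z$. Choose an affine $\ell\ge0$ on $\mathcal Z$ whose only zero in $\mathcal Z$ is $z$, and choose $\mathbb P\in\mathcal F$ with mean $z$. By part 1, $\ell(b_f(\mathbb P))=0$ for all $f\in\mathcal L_\gamma$, so stability gives $b_f(\mathbb P)=z$. The left side of (2.2) therefore vanishes for each $k=\xi_i-z_i$, and so $\mathbb P=\delta_z$. A compact convex set is the closed convex hull of its exposed points [14, Theorem 18.7], which proves part 2. ∎

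**Lemma 2.5.** *Let $\gamma\in(0,1)$, and let $\mathcal U\subseteq\Xi$ be nonempty, convex and compact with $\mathcal K_\gamma\not\subseteq\mathcal U$. There are $\mathbb P\in\mathcal F$ and affine functions $\ell,f$ with rational coefficients such that*
$$1-\gamma<f<1\ \text{ and }\ |\ell|\le f/2\ \text{ on }\Xi,\qquad \ell>0\ \text{ on }\mathcal U,\qquad \mathbb E_{\mathbb P}[\ell/f]<0.$$

*Proof.* Some $b_f(\mathbb P)$ with $f\in\mathcal L_\gamma$ lies outside $\mathcal U$. Strict separation and (2.1) give the last two properties, and both survive small changes of $\ell$ and $f$. Move $f$ slightly toward the constant $1-\gamma/2$, round all coefficients, and scale $\ell$ down. ∎

### 2.4. Examples of Ambiguity Sets

Let $\mathcal D\subseteq\Xi$ be a convex compact support set. We twice use the following observation.

> (∗) If $\mathcal Z\subsetneq\mathcal D$ meets $\operatorname{ri}\mathcal D$, there are $z\in\mathcal Z\cap\operatorname{ri}\mathcal D$ and an affine $\ell$, nonconstant on $\mathcal D$, with $\ell\ge0$ on $\mathcal Z$ and $\ell(z)=0$.

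Indeed, the connected set $\operatorname{ri}\mathcal D$ contains a boundary point of $\mathcal Z$ relative to the affine hull of $\mathcal D$. Take a supporting hyperplane there.

#### Generalized-moment-based ambiguity sets

**Example 2.6 (Support and uncertain mean).** The set $\mathcal P_0(\mathcal D)$ is collapsible. Now also require $\mathbb E_{\mathbb P}[\xi]\in\mathcal U$, where $\mathcal U\subsetneq\mathcal D$ is convex, compact and meets $\operatorname{ri}\mathcal D$. With $z$ and $\ell$ from (∗), a two-point distribution centered at $z$ violates Lemma 2.4(1). Hence $\gamma^*=0$.

**Example 2.7 (Mean squared error).** For $\xi_0\in\Xi$ and $\theta>0$, let
$$\mathcal F=\{\mathbb P\in\mathcal P_0(\Xi):\mathbb E_{\mathbb P}\|\xi-\xi_0\|_2^2\le\theta^2\}.$$
We work in the affine hull of $\Xi$ and let $\omega>0$ be the minimum width of $\Xi$ there. We claim that $\mathcal F$ is $\gamma$-collapsible for $\gamma\le\omega/(\omega+2\theta)$.

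For such $\gamma$, the gradient $g$ of any $f\in\mathcal L_\gamma$ satisfies $2\theta\|g\|_2\le2\theta\gamma/\omega\le1-\gamma$. Given a unit vector $e$, put $z=\xi_0+\theta e$ and $x=\xi-z$. Then $f(z)>0$, and
$$\|\xi-\xi_0\|_2^2-\theta^2-2\theta f(z)\frac{e^\top x}{f(\xi)}=\|x\|_2^2+2\theta\frac{(e^\top x)(g^\top x)}{f(\xi)}.\tag{2.3}$$
The right side is nonnegative on $\Xi$. Taking expectations and using (2.1) gives $e^\top(b_f(\mathbb P)-\xi_0)\le\theta$. Since $e$ is arbitrary, the claim follows.

The bound is sharp when $\Xi=[0,1]$ and $z=\xi_0+\theta<1$. Let $\gamma>1/(1+2\theta)$, $e=1$ and $f=1-\gamma\xi$. The right side of (2.3) is then negative at $\xi=1$. Put mass $t$ at $1$ and the rest at a point $z-O(t)$, chosen so that the moment constraint is tight. The expectation of the right side is $-ct+O(t^2)$ for some $c>0$. For small $t$, this gives $b_f(\mathbb P)>z=\max\mathcal Z$. Therefore
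$$\gamma^*=\frac1{1+2\theta}.$$

**Example 2.8 (Collapsible moment constraints).** Let $\Xi$ be a product of probability simplices. Let $g:\Xi\to[0,\infty]$ be lower semicontinuous with convex effective domain, and put $\mathcal F_\nu=\{\mathbb P:\mathbb E_{\mathbb P}[g]\le\nu\}$. Then *every nonempty $\mathcal F_\nu$ is collapsible if and only if $\xi_i\,g(\xi)$ is convex on the domain of $g$ for every coordinate $i$.*

To see this, let $\mathbb Q$ have density proportional to $1/f$ with respect to $\mathbb P$. Its mean is $b=b_f(\mathbb P)$, and $\mathbb E_{\mathbb Q}[fg]=f(b)\,\mathbb E_{\mathbb P}[g]$. Collapsibility at all levels says that $g(b)\le\mathbb E_{\mathbb P}[g]$ always holds. This is Jensen's inequality for $fg$ under $\mathbb Q$, so it is equivalent to convexity of $fg$ for all positive affine $f$. Each such $f$ is a nonnegative combination of coordinates, and each coordinate is a limit of such functions. The claim follows.

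For an application, let $\Lambda(\xi)=\prod_i\xi_i^{n_i}$ be the likelihood of transition counts $n_i\ge1$. Each $\xi_i/\Lambda(\xi)$ is log-convex, so
$$\{\mathbb P:\mathbb E_{\mathbb P}[1/\Lambda]\le\nu\}$$
is collapsible whenever it is nonempty. By Bayes' rule, this set consists exactly of the posteriors of all priors that give the data marginal likelihood at least $1/\nu$. Its set of means is $\{\Lambda\ge1/\nu\}$. By Theorem 3.2, the likelihood-region robust MDP (cf. [12, 20]) therefore solves this robust Bayesian problem exactly, even with learning allowed. This is so although the posteriors need not be supported in the likelihood region.

#### Statistical-distance-based and mixture-distribution-based ambiguity sets

**Example 2.9 ($\phi$-divergences and mixtures).** By Lemma 2.4(2), every ambiguity set without a point mass has $\gamma^*=0$. This covers small $\phi$-divergence balls around a nondegenerate empirical distribution. It also covers mixture sets in which two components have disjoint supports and weights bounded away from zero.

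A $\phi$-divergence ball supported on two or more distinct samples is not collapsible at any radius. Otherwise $\mathcal C=\mathcal Z$ would be finite and convex, hence a single point. Lemma 2.4(1) would then force the empirical distribution to be a point mass.

**Example 2.10 (Wasserstein ambiguity set).** Let $\mathcal F\subseteq\mathcal P_0(\mathcal D)$ be the type-1 Wasserstein ball of radius $\theta>0$, for any norm, around the empirical distribution of $\xi^\dagger_1,\dots,\xi^\dagger_N\in\mathcal D$. Then *$\gamma^*=0$ unless $\mathcal F=\mathcal P_0(\mathcal D)$.*

Suppose that $\gamma^*>0$. The set $\mathcal C=\{z\in\mathcal D:\frac1N\sum_n\|z-\xi_n^\dagger\|\le\theta\}$ is convex, so $\mathcal C=\mathcal Z$ by Lemma 2.4(2). If $\mathcal C=\mathcal D$, then $\mathcal F=\mathcal P_0(\mathcal D)$. Otherwise (∗) applies, because $\theta>0$ allows a small mass to be placed in $\operatorname{ri}\mathcal D$.

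For small $t>0$, move each $\xi_n^\dagger$ to $z+t(z-\xi_n^\dagger)\in\mathcal D$ with probability $1/(1+t)$, and leave it in place otherwise. This costs the same as moving everything to $z$. The resulting distribution thus lies in $\mathcal F$, has mean $z$, and charges every sample. Lemma 2.4(1) gives $\ell(\xi_n^\dagger)=0$ for all $n$. Now mix into the empirical distribution a small mass at a point of $\mathcal D$ where $\ell<0$. This gives a member of $\mathcal F$ with $\mathbb E[\ell]<0$, a contradiction.

**Remark 2.11 (Hybrid sets).** Suppose that $\mathcal F$ is cut out of $\mathcal P_0(\Xi)$ by finitely many bounds on means, bounded generalized moments and Wasserstein distances. If some distribution satisfies all the bounds strictly, then $\mathcal F$ is collapsible only when $\mathcal F=\mathcal P_0(\Xi)$. Indeed, each vertex $x$ of $\Xi$ is an atom of some $\mathbb P\in\mathcal F$. If an affine $\ell\ge0$ vanishes on $\Xi$ only at $x$, then $b_{t+\ell}(\mathbb P)\to x$ as $t\downarrow0$. Collapsibility would therefore give $\mathcal C=\Xi$.

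## 3. Exactness of Dynamic Programming

We first show that the static value of a stationary strategy is its value in one classical MDP, whose parameters are averages of tilted means. The argument is Kalikow's [8, 15], and we include it for completeness.

**Lemma 3.1.** *For every $\pi\in\Pi^{\rm SR}$ and every $\mathbb P=\bigotimes_s\mathbb P_s$ with $\mathbb P_s\in\mathcal F_s$, there are $z_s\in\mathcal K_\gamma(\mathcal F_s)$ such that $w(\pi,\mathbb P)=u(\pi,z)$.*

*Proof.* Let $Q(s,s';\xi_s)$ and $r^\pi(s;\xi_s)$ be the transition probabilities and rewards under $\pi$. For fixed $\xi$, let $G(s)$ be the expected discounted number of visits to $s$. Let $\psi_s(s')$ be the expectation of $\gamma^\tau$, where $\tau\in[0,\infty]$ is the number of steps needed to reach $s$ from $s'$. The Markov property gives
$$G(s)=\frac{\psi_s(s_1)}{f_s(\xi_s)},\qquad f_s(\xi_s)=1-\gamma\sum_{s'}Q(s,s';\xi_s)\,\psi_s(s').$$
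The numbers $\psi_s(s')\in[0,1]$ do not depend on $\xi_s$. Hence $f_s\in\mathcal L_\gamma$ once the other parameters are fixed.

Put $\bar G(s)=\mathbb E_{\mathbb P}[G(s)]$ and $z_s=\mathbb E_{\mathbb P}[G(s)\xi_s]/\bar G(s)$. If $\bar G(s)=0$, take any $z_s\in\mathcal Z(\mathcal F_s)$. Conditioning on the other parameters and using independence shows that $z_s$ is a weighted average of the points $b_{f_s}(\mathbb P_s)$. Thus $z_s\in\mathcal K_\gamma(\mathcal F_s)$.

The occupation measure is the unique solution of
$$G(s')=\mathbf 1\{s'=s_1\}+\gamma\sum_sG(s)\,Q(s,s';\xi_s).$$
Since $Q$ is affine in $\xi_s$, taking expectations shows that $\bar G$ solves the same system with parameter $z$. Since $r^\pi$ is also affine,
$$w(\pi,\mathbb P)=(1-\gamma)\sum_s\bar G(s)\,r^\pi(s;z_s)=u(\pi,z).\qquad∎$$

In the next theorem, the ambiguity sets may differ across states, and $\mathcal K_\gamma=\prod_s\mathcal K_\gamma(\mathcal F_s)$.

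**Theorem 3.2.** *Let $\pi^*$ be an $\mathcal S$-robust strategy.*

1. *Every $\pi\in\Pi^{\rm SR}$ satisfies $\inf_{\mathbb P}w(\pi,\mathbb P)\ge\min_{z\in\mathcal K_\gamma}u(\pi,z)$. Hence $W^{\rm HR}\ge W^{\rm SR}\ge R(\mathcal K_\gamma)$.*
2. *If every $\mathcal F_s$ is $\gamma$-stable, then $\inf_{\mathbb P}w(\pi,\mathbb P)=\min_{z\in\mathcal Z}u(\pi,z)$ for all $\pi\in\Pi^{\rm SR}$. Hence $W^{\rm SR}=R(\mathcal Z)$, and $\pi^*$ attains this value.*
3. *If every $\mathcal F_s$ is $\gamma$-collapsible, then $W^{\rm HR}=R(\mathcal Z)$, and there is an admissible $\mathbb P^*$ with*
$$\max_{\pi\in\Pi^{\rm HR}}w(\pi,\mathbb P^*)=w(\pi^*,\mathbb P^*)=\min_{\mathbb P}w(\pi^*,\mathbb P).$$

*Proof.* Part 1 follows from Lemma 3.1 and Fact 2.1.

For part 2, it remains to prove "$\le$". Let $v$ be as in Fact 2.1(1) with $\mathcal U=\mathcal Z$. The affine function $\ell_s(z)=T_s(\pi_s,z,v)-v(s)$ has minimum zero on $\mathcal Z(\mathcal F_s)$. Choose $\mathbb P_s\in\mathcal F_s$ whose mean attains it. By Lemma 2.4(1), $\ell_s(\xi_s)=0$ almost surely. So $v$ solves the evaluation equations of $\pi$ for almost every $\xi$, and $w(\pi,\bigotimes_s\mathbb P_s)=v(s_1)$.

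For part 3, take $z^*$ from Fact 2.1(2). Since $\mathcal C=\mathcal Z$, the distribution $\mathbb P^*=\bigotimes_s\delta_{z_s^*}$ is admissible. It holds every strategy to at most $R(\mathcal Z)$. By part 2, $\pi^*$ guarantees this value. ∎

None of the three conditions can be weakened.

**Theorem 3.3.** *Fix $\mathcal F$ and $\gamma$, and consider $\mathcal F$-instances with discount factor $\gamma$ and real data.*

1. *Let $\mathcal U\subseteq\Xi$ be nonempty, convex and compact. Then $W^{\rm HR}\ge R(\mathcal U)$ in all instances if and only if $\mathcal U\supseteq\mathcal K_\gamma$. The same holds for $W^{\rm SR}$.*
2. *$W^{\rm SR}=R(\mathcal Z)$ in all instances if and only if $\mathcal F$ is $\gamma$-stable.*
3. *$W^{\rm HR}=R(\mathcal Z)$ in all instances if and only if $\mathcal F$ is $\gamma$-collapsible.*

*Proof.* Sufficiency follows from Theorem 3.2.

Suppose that $\mathcal K_\gamma\not\subseteq\mathcal U$, and take $\ell,f$ from Lemma 2.5. Let the initial state have one action, reward $\ell$ and self-loop probability $(1-f)/\gamma$. Otherwise it moves to an absorbing state with reward zero. Then $u=(1-\gamma)\ell/f$, so $W^{\rm HR}=W^{\rm SR}<0<R(\mathcal U)$. This proves part 1, and the choice $\mathcal U=\mathcal Z$ proves part 2.

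For part 3, the remaining case is that some $z\in\mathcal Z\setminus\mathcal C$ exists. Here the decision maker gains by learning, as is known for nonconvex uncertainty sets [19]. Fix a small $\kappa>0$. Give the initial state the actions $(i,\pm)$, $i\in[d]$, with rewards $\pm\kappa(\xi_i-z_i)$. Both actions with index $i$ lead to a state H with probability $\frac12+\kappa(\xi_i-z_i)$, and to a state T otherwise. These two states have reward zero and return to the initial state. All rewards vanish at $\xi=z$, so $R(\mathcal Z)\le0$.

Choose $i$ uniformly and keep it. Use uniformly random signs, except at the second visit, where the sign is $+$ after H and $-$ after T. This strategy earns
$$w=2(1-\gamma)\gamma^2\kappa^2\,\mathbb E_{\mathbb P}\|\xi-z\|_2^2/d.$$
The minimum over $\mathcal F$ is positive, because $\mathcal F$ is compact and excludes $\delta_z$. ∎

**Remark 3.4.** By part 1, $\mathcal K_\gamma$ is the smallest uncertainty set that is always safe in the static model. It can be much smaller than a credible region. Suppose that $\mathcal F$ consists of one Dirichlet distribution with parameters $\alpha_i$ of sum $\alpha_0>1$. Write $\xi=X/\sum_jX_j$ with independent gamma variables $X_j$, and write $f(\xi)=c^\top\xi$ with $c>0$. Chebyshev's association inequality and the independence of $\xi$ and $\sum_jX_j$ give
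$$\mathbb E[\xi_i/f]=\mathbb E[X_i/c^\top X]\le\alpha_i\,\mathbb E[1/c^\top X]=\frac{\alpha_i}{\alpha_0-1}\,\mathbb E[1/f].$$
This estimate is due to Enriquez and Sabot [4]. It places $\mathcal K_\gamma$ within total variation distance $1/(\alpha_0-1)$ of the mean for every $\gamma$.

## 4. History-Dependent Case

We now show that when the Bellman equation fails, no polynomial-time method gives a nontrivial approximation unless P = NP.

**Theorem 4.1.** *Let $\mathcal F$ be any ambiguity set on a polytope.*

1. *If $\mathcal F$ is collapsible, an $\mathcal S$-robust strategy attains $W^{\rm HR}$ in every $\mathcal F$-instance. Under Assumption 2.2, the value and an optimal strategy can be computed to accuracy $\varepsilon$ in time polynomial in the instance size, $1/(1-\gamma)$ and $\log(1/\varepsilon)$.*
2. *Otherwise, for every $\eta\in(0,1/2)$, it is NP-hard to distinguish $\mathcal F$-instances with $W^{\rm HR}\ge1-\eta$ from those with $W^{\rm HR}\le\eta$. This holds with known rewards in $\{0,1\}$ and with $1/(1-\gamma)=O(|\mathcal S|)$.*

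Part 1 follows from Theorem 3.2. For part 2, we know nothing about $\mathcal F$ except that it is not collapsible, and nature may use a different member at each state. We first extract a random coin. Under every member of $\mathcal F$ it has some chance of being good, but under one member it is bad on average.

**Lemma 4.2.** *Suppose that $\mathcal F$ is not collapsible. Then there is an uncertain state with rational data, called a coin, with exits "heads" and "tails". It has either a single action or no self-loop, and its expected exit time is uniformly bounded. If $h_a(\xi)$ is the probability of exiting by heads under action $a$, there are $\alpha>\beta$, $\zeta>0$ and $\mathbb P^\circ\in\mathcal F$ such that*
$$\mathbb P\big[\max_ah_a(\xi)\ge\alpha\big]\ge\zeta\quad\forall\mathbb P\in\mathcal F,\qquad\quad \mathbb E_{\mathbb P^\circ}[h_a(\xi)]\le\beta\quad\forall a.\tag{4.1}$$

*Proof. Case 1: $\mathcal K_{\gamma'}\ne\mathcal Z$ for some $\gamma'<1$.* Lemma 2.5 with $\mathcal U=\mathcal Z$ gives $\ell$, $f$ and $\mathbb P^\circ$. Use one action, which gives heads, tails and a self-loop with probabilities $(f+\ell)/2$, $(f-\ell)/2$ and $1-f$. Then $h=\frac12+\ell/(2f)$. Take $\alpha=\frac12$, $\beta=\mathbb E_{\mathbb P^\circ}[h]<\frac12$ and $\zeta=\min_{\mathcal Z}\ell>0$. Since $\ell\le1$, every $\mathbb P\in\mathcal F$ satisfies $\mathbb P[\ell>0]\ge\mathbb E_{\mathbb P}[\ell]\ge\zeta$.

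*Case 2: otherwise.* Now there is $z\in\mathcal Z\setminus\mathcal C$. Let $\mathbb P^\circ\in\mathcal F$ have mean $z$. By compactness, $c=\min_{\mathbb P\in\mathcal F}\mathbb E_{\mathbb P}\|\xi-z\|_\infty$ is positive. Choose a rational $z'$ with $\|z'-z\|_\infty\le c/4$. Use actions $(i,\pm)$ without self-loops, with
$$h_{i,\pm}(\xi)=\tfrac12\pm\kappa(\xi_i-z_i')$$
for a small rational $\kappa>0$. Every $\mathbb P\in\mathcal F$ has $\mathbb E_{\mathbb P}[\max_ah_a]\ge\frac12+3\kappa c/4$. Since $h_a\le1$, condition (4.1) holds with $\alpha=\frac12+\kappa c/2$, $\beta=\frac12+\kappa c/4$ and $\zeta=\kappa c/4$. ∎

Next we amplify the gap. A *test* is a finite collection of states with one entry and two exits, "pass" and "fail". A *plan* is a deterministic stationary strategy inside it.

**Lemma 4.3.** *Suppose that $\mathcal F$ is not collapsible. For every $\varepsilon>0$, there is a test with the following properties.*

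1. *Under every product of members of $\mathcal F$, with probability at least $1-\varepsilon$ the parameters admit a plan that passes with probability at least $1-\varepsilon$.*
2. *If all parameters are drawn from $\mathbb P^\circ$, the first run passes with probability at most $\varepsilon$ under every strategy.*
3. *The expected duration of a run is at most a constant $\tau$, for all parameters and strategies.*

*Proof.* Choose $n$ with $\exp(-n(\alpha-\beta)^2/2)\le\varepsilon$. An *array* consists of distinct coins $(j,k)$ for $0\le k\le j<n$, and is entered at $(0,0)$. Heads leads from $(j,k)$ to $(j+1,k+1)$, and tails leads to $(j+1,k)$. After $n$ coins, the run passes if the number of heads is at least $n(\alpha+\beta)/2$. The entry of the test is a known state at which the decision maker selects one of $M$ disjoint arrays, where $(1-\zeta^{n^2})^M\le\varepsilon$. Property 3 is clear.

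By (4.1) and independence, with probability at least $1-\varepsilon$ some array has $\max_ah_a\ge\alpha$ at all its coins. Select that array and the maximizing actions. The Azuma–Hoeffding inequality gives property 1.

In the first run, each coin is entered at most once, and its parameter is independent of the preceding history. The action cannot be adapted while the process stays at a coin, because the coin has one action or no self-loop. Each coin therefore gives heads with conditional probability at most $\beta$. The same inequality gives property 2. ∎

A label cover instance consists of a bipartite graph $(X,Y,E)$, label sets $\Sigma_X$ and $\Sigma_Y$, and maps $\varphi_e:\Sigma_X\to\Sigma_Y$ for $e\in E$. A labeling $\lambda$ satisfies $e=(x,y)$ if $\varphi_e(\lambda_x)=\lambda_y$.

**Fact 4.4** ([1, 13]; see [5, Section 2]). *For every $\varepsilon'>0$, there are label sets for which it is NP-hard to distinguish instances where some labeling satisfies all edges from instances where no labeling satisfies more than an $\varepsilon'$ fraction. All vertices of $Y$ may be assumed to have the same positive degree.*

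*Proof of Theorem 4.1(2).* We build an MDP with one test for each vertex of $Y$ and each of its labels (Step 1). A satisfying labeling confines play to so few tests that they can be learned (Step 2). Without a good labeling, almost every round meets a test that has never been run (Step 3).

*Step 1.* Put $\varepsilon=\eta/13$, and take the test of Lemma 4.3. Let $B$ be its number of plans. Choose positive integers $m,L,\Gamma$ and then $\varepsilon'$ such that
$$2Be^{-2m\varepsilon^2}\le\varepsilon,\qquad L\ge\frac{\tau+2}{\varepsilon},\qquad\Gamma\ge\frac{Bm}{\varepsilon},\qquad\varepsilon'=\frac{\varepsilon^2}{2\Gamma}.$$
These constants depend only on $\mathcal F$ and $\eta$. Given an instance from Fact 4.4, create a separate copy of the test for each pair in $Y\times\Sigma_Y$. Play proceeds in rounds.

- From the initial state, the process moves to a vertex $x\in X$ drawn in proportion to its degree.
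- At $x$, the decision maker chooses $\lambda\in\Sigma_X$. A uniformly random edge $e=(x,y)$ at $x$ is drawn, and the process enters the test $(y,\varphi_e(\lambda))$.
- A pass is followed by a path of $L$ states with reward one, and a failure by a path of $L$ states with reward zero. Both paths return to the initial state.

All other rewards are zero. In each round, $e$ is uniform on $E$. Set $N=\Gamma|Y|$ and $\gamma=1-1/(LN)$. The construction takes polynomial time, and $1/(1-\gamma)=O(|\mathcal S|)$.

Let $q=N/(N+1)$. Then $\gamma^L\le e^{-1/N}\le q$ and $\sum_{j\ge1}q^{j-1}=N+1\le2N$. Every step of round $j$ has discount weight at most $q^{j-1}$. A round spends at most $\tau+2\le\varepsilon L$ expected steps outside the two paths. Since $(1-\gamma)L=1/N$, counting the steps with reward one and with reward zero gives
$$w\le\frac1N\sum_{j\ge1}q^{j-1}\Pr[\text{round $j$ passes}],\tag{4.2}$$
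$$1-w\le\frac1N\sum_{j\ge1}q^{j-1}\big(\Pr[\text{round $j$ fails}]+\varepsilon\big).\tag{4.3}$$

*Step 2.* Suppose that a labeling $\lambda$ satisfies all edges. Always choose $\lambda_x$ at $x$. Then only the $|Y|$ tests $(y,\lambda_y)$ are used. At each of them, first run every plan $m$ times, and afterwards use the plan with the most passes. There are at most $Bm|Y|\le\varepsilon N$ exploratory rounds in total.

Fix any admissible $\mathbb P$, and condition on the sequence of edges. This sequence is independent of the parameters and of the randomness inside the tests. At a given test, a plan with pass probability at least $1-\varepsilon$ exists except with probability $\varepsilon$. By Hoeffding's inequality, all empirical pass frequencies are accurate to within $\varepsilon$, again except with probability $\varepsilon$. When both events occur, the selected plan passes with probability at least $1-3\varepsilon$. Each nonexploratory round therefore fails with probability at most $5\varepsilon$. By (4.3),
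$$1-w\le\varepsilon+2(5\varepsilon+\varepsilon)=\eta .$$
The strategy does not depend on $\mathbb P$, so $W^{\rm HR}\ge1-\eta$.

*Step 3.* Suppose that no labeling satisfies more than an $\varepsilon'$ fraction of the edges. Let nature use $\mathbb P^\circ$ at every coin. Fix any strategy, and condition on the history before round $j$. Let $\Sigma(y)$ be the set of labels whose tests at $y$ have already been entered. Then $\sum_y|\Sigma(y)|\le j$.

For each $x$, sample the label $\lambda_x$ that the strategy would choose if $x$ were drawn next. For an independent uniform edge $e=(x,y)$, let $I$ be the indicator of $\varphi_e(\lambda_x)\in\Sigma(y)$. Thus $\mathbb E[I]$ is the probability that round $j$ enters a used test.

Label each $y$ by a uniform element of $\Sigma(y)$, or arbitrarily if that set is empty. The expected fraction of satisfied edges is at least $\mathbb E[I/|\Sigma(y)|]$, with $0/0=0$. So this quantity is at most $\varepsilon'$. Since $y$ is uniform on $Y$, the Cauchy–Schwarz inequality gives
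$$\mathbb E[I]^2\le\mathbb E\big[I/|\Sigma(y)|\big]\;\mathbb E|\Sigma(y)|\le\varepsilon'j/|Y|.$$

Given the history, the parameters of an unused test are still independent with law $\mathbb P^\circ$. By Lemma 4.3(2), round $j$ passes with probability at most $\varepsilon+\sqrt{\varepsilon'j/|Y|}$. The weights $q^{j-1}/(N+1)$ form a distribution on $j\ge1$ with mean $N+1$. Hence (4.2) and Jensen's inequality give
$$w\le2\Big(\varepsilon+\sqrt{\varepsilon'(N+1)/|Y|}\Big)\le2\big(\varepsilon+\sqrt{2\Gamma\varepsilon'}\big)=4\varepsilon\le\eta .\qquad∎$$

The construction also has a consequence that needs no complexity assumption.

**Corollary 4.5.** *Over $\mathcal F$-instances with rewards in $[0,1]$, the supremum of $|W^{\rm HR}-R(\mathcal Z)|$ is $0$ if $\mathcal F$ is collapsible and $1$ otherwise.*

*Proof.* The collapsible case is Theorem 3.2. In Case 1 of Lemma 4.2, every $z\in\mathcal Z$ has $h(z)\ge\alpha$. With parameters in $\mathcal Z$, every run therefore passes with probability at least $1-\varepsilon$, and (4.3) gives $R(\mathcal Z)\ge1-4\varepsilon$. The instances of Step 3 have $W^{\rm HR}\le4\varepsilon$.

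In Case 2, fix all parameters at the mean of $\mathbb P^\circ$. Then every run passes with probability at most $\varepsilon$, and (4.2) gives $R(\mathcal Z)\le2\varepsilon$. The instances of Step 2 have $W^{\rm HR}\ge1-13\varepsilon$. Let $\varepsilon\downarrow0$. ∎

**Remark 4.6.** Suppose that each uncertain state has a single action. Models with independent parameters for each state-action pair take this form when every step is split into a decision and a transition. For this class, Theorem 4.1 holds with "collapsible" replaced by "$\gamma^*=1$".

If $\gamma^*<1$, the reduction uses Case 1 and stays in the class. If $\gamma^*=1$, apply the proof of Theorem 3.2(2) to $\pi^*$. Under the resulting distribution, $v$ almost surely solves the optimality equations, since choices occur only at known states. So no history-dependent strategy exceeds $R(\mathcal Z)$.

## 5. Stationary Case

The preceding reduction uses learning and a long horizon. We now show that hardness persists for stationary strategies and a fixed discount factor, and that it begins exactly above $\gamma^*$.

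**Theorem 5.1.** *Let $\mathcal F$ be any ambiguity set on a polytope, and fix a rational $\gamma\in(0,1)$. Consider $\mathcal F$-instances with discount factor $\gamma$.*

1. *If $\gamma\le\gamma^*$, an $\mathcal S$-robust strategy attains $W^{\rm SR}$. Under Assumption 2.2, the problem can be solved to accuracy $\varepsilon$ in time polynomial in the instance size and $\log(1/\varepsilon)$.*
2. *If $\gamma>\gamma^*$, there is a constant $\varepsilon>0$ such that approximating $W^{\rm SR}$ to within $\varepsilon$ is NP-hard.*

We use the following gap problem.

**Fact 5.2** ([5, Section 2.1]). *Consider CNF formulas in which each clause has three distinct variables and each variable occurs in exactly five clauses. For some $\varepsilon_0>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least an $\varepsilon_0$ fraction of the clauses.*

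*Proof of Theorem 5.1.* Part 1 follows from Theorem 3.2. For part 2, we construct an MDP from a formula (Step 1) and show that cycles of length two between its nodes lower the value (Step 2). These cycles correspond to false literals (Step 3).

*Step 1.* Take $\ell,f$ from Lemma 2.5 with $\mathcal U=\mathcal Z$, and put $y=\ell/f\in[-\frac12,\frac12]$. Let $\mathbb P^\circ$ attain
$$\mu=\min_{\mathbb P\in\mathcal F}\mathbb E_{\mathbb P}[y]<0,$$
and let $\sigma^2$ be the variance of $y$ under $\mathbb P^\circ$. We have $\sigma^2>0$. Otherwise $\ell<0$ would hold almost surely, contradicting $\mathbb E_{\mathbb P^\circ}[\ell]>0$.

Choose a rational $\rho$ with $0<\rho\le\min\{1/3,\ \sigma^2\varepsilon_0/108\}$ and
$$\frac{1-f}{\gamma}+\frac{\rho(f-\ell)}{\gamma^2}\le1\quad\text{on }\Xi .$$
This is possible because $f>1-\gamma$ on $\Xi$. Choose a rational $\hat\mu\in[-\frac12,0]$ with $|\hat\mu-\mu|\le\rho^3$.

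Call the variables and clauses of the formula *nodes*. If there are $n$ nodes, then $5n/8$ of them are clauses. Each node $i$ has an uncertain state $i$ and a known state $i'$. We add an absorbing state, and an initial state that moves to a uniformly random uncertain state. Only uncertain states have nonzero rewards. All probability not assigned below goes to the absorbing state.

- State $i$ has one action and reward $\ell-\hat\mu f$. It has a self-loop with probability $(1-f)/\gamma$ and moves to $i'$ with probability $\rho(f-\ell)/\gamma^2$.
- If $i$ is a variable, the action at $i'$ is a truth value. The process moves with probability $1/5$ to each clause in which that value makes the literal of $i$ false.
- If $i$ is a clause, the action at $i'$ selects one of its literals, and the process moves to that literal's variable.

*Step 2.* Fix a stationary strategy, and let $Q_{ij}$ be the probability of moving from $i'$ to $j$. The matrix $Q$ is substochastic with zero diagonal. Write $y_i=y(\xi_i)$. The unnormalized values $x_i$ of the uncertain states satisfy
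$$x_i=y_i-\hat\mu+\rho(1-y_i)\sum_jQ_{ij}x_j,\qquad u=\frac{\gamma(1-\gamma)}n\sum_ix_i .$$
The matrix with entries $\rho(1-y_i)Q_{ij}$ has row sums at most $3\rho/2\le1/2$. In its Neumann series, replace $\hat\mu$ by $\mu$ and discard all powers above two. Since $|y_i-\mu|\le1$, this changes each $x_i$ by at most $2\rho^3+2(3\rho/2)^3\le9\rho^3$. Thus
$$\Big|\frac{w}{\gamma(1-\gamma)}-\Phi\Big|\le9\rho^3,\tag{5.1}$$
where
$$\Phi=\frac1n\sum_{k=0}^2\rho^k\sum_{i_0,\dots,i_k}\mathbb E_{\mathbb P}\Big[(y_{i_k}-\mu)\prod_{l<k}Q_{i_li_{l+1}}(1-y_{i_l})\Big].$$

If the last node of a path does not occur earlier, its term factors by independence. That term is nonnegative for every admissible $\mathbb P$, and it is zero when nature uses $\mathbb P^\circ$ everywhere. The only other paths with nonzero weight have the form $i,j,i$. Under $\mathbb P^\circ$, such a path has
$$\mathbb E\big[(1-y_i)(y_i-\mu)\big]\,\mathbb E[1-y_j]=-\sigma^2(1-\mu)\le-\sigma^2 .$$
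Hence $\Phi\ge0$ for every $\mathbb P$ if $\operatorname{tr}(Q^2)=0$. When nature uses $\mathbb P^\circ$ everywhere,
$$\Phi\le-\rho^2\sigma^2\operatorname{tr}(Q^2)/n.\tag{5.2}$$

*Step 3.* If the formula is satisfiable, play a satisfying assignment and select a true literal in each clause. Then $\operatorname{tr}(Q^2)=0$, and (5.1) gives
$$W^{\rm SR}\ge-9\gamma(1-\gamma)\rho^3.$$

Now suppose that every assignment violates at least an $\varepsilon_0$ fraction of the clauses. Given a stationary strategy, sample one action independently at each state $i'$. The trace of $Q^2$ equals $2/5$ times the expected number of clauses whose selected literal is false. Hence
$$\operatorname{tr}(Q^2)\ge\tfrac25\,\varepsilon_0\cdot\tfrac58\,n=\varepsilon_0n/4.$$
By (5.2) and the choice of $\rho$, nature can force $\Phi\le-27\rho^3$. So (5.1) gives
$$W^{\rm SR}\le-18\gamma(1-\gamma)\rho^3.$$
The two cases differ by a positive constant that depends only on $\mathcal F$ and $\gamma$. ∎

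## 6. Conclusion

With parameters drawn once, the distributionally robust MDPs built on a state-wise ambiguity set are either solved exactly by a classical robust MDP or NP-hard to approximate in any nontrivial way. Closure under point masses at tilted means decides which case occurs. For stationary strategies, the same tilted means locate a sharp threshold in the discount factor. Most of the usual ambiguity sets owe their tractability to resampling. Example 2.8 shows how to design moment constraints that do not.

Two questions remain. For history-dependent strategies at a fixed discount factor, Theorem 3.3 determines when dynamic programming is exact, but we have not classified the complexity when it fails. We also have no general efficient method for optimizing over $\mathcal K_\gamma$. Tight convex outer approximations of this set for the format of [3] would give practical guarantees on the hard side of the dichotomy.
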